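\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ptw}{\pi^*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An averaging proof of Aguilar's sufficient condition for strong uncontrollability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Aguilar on Laplacian consensus dynamics. The theorem concerns twin graphs whose twin quotient has a non-trivial almost equitable partition in which the non-twin vertices form one cell. It states that no set of leaders can control such a graph with a common signal. Our proof uses one observation: an input vector that controls the network cannot have the same cell averages for two different almost equitable partitions. No eigenvectors have to be constructed, and graphs of even and odd order are treated together.
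\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hether} a network of agents can be steered from a set of leaders depends on the graph that joins them. For consensus dynamics, the familiar obstructions are symmetries and, more generally, almost equitable partitions (AEPs) that are compatible with the leaders \cite{RJME,ZCC}. Aguilar and Gharesifard \cite{AG15} found graphs whose Laplacian matrix $L$ has distinct eigenvalues and for which the system $\dot x=-Lx+bu$ is nevertheless uncontrollable for every binary vector $b$. Such graphs are called \textit{strongly uncontrollable}. Aguilar \cite{A20} later gave a sufficient condition for this property in terms of twin vertices and an AEP of a quotient graph. It is restated below as Theorem~\ref{thm:main}.

The proof in \cite{A20} applies the Popov--Belevitch--Hautus (PBH) test, and so must supply an eigenvector orthogonal to each $b$. Two of these eigenvectors are lifted from the Laplacian of the quotient graph and written out in coordinates. That matrix need not be symmetric, so a regularity notion for partitions and a separate invariance lemma are needed to split its eigenvectors. The argument is given for even order, and the odd case is described as similar. The recent survey \cite{survey} explains the theorem by the same eigenvectors, and we know of no other proof.

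The contribution of this paper is a proof that does without the PBH test, the quotient Laplacian, the regularity lemma, and the coordinate calculations. We observe that if $(L,b)$ is controllable, then an AEP is determined by the vector obtained by averaging $b$ over its cells (Lemma~\ref{lem:avg}). A binary vector that controls the network must therefore have average $\frac12$ on every twin pair. At most two entries of $b$ remain, and under Aguilar's condition every choice of them makes two different AEPs give the same averages.

The ingredients are known, and we reprove the ones we use. The invariant subspace of an AEP is due to Cardoso, Delorme, and Rama \cite{CDR}. That cell averaging commutes with $L$ appears in \cite[Eq.~(5)]{Schaub}; see also \cite{OClery}. Lemma~\ref{lem:avg} applies to averaging matrices an argument that Godsil \cite[Lemma~1.1]{Godsil} gives for automorphisms. Apart from \cite{A20}, the closest work is that of Aguilar and Gharesifard \cite{AG17}. They use AEPs of a graph and of its quotients to find leader sets that split the cells and still fail to control the network. We do not claim these obstructions as new. What we add is their derivation from a single comparison of averages, and the resulting proof of the theorem.

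Section~\ref{sec:prelim} fixes notation and proves the averaging lemma. Section~\ref{sec:twins} recalls twin graphs, and Section~\ref{sec:main} states and proves the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $G$ is a simple graph on $V=\{v_1,\ldots,v_n\}$ with adjacency matrix $A$. Its Laplacian is the symmetric matrix $L$ given by
\[
(Lx)_u=\sum_{v\in V}A_{u,v}(x_u-x_v).
\]
For $u\in V$ and $C\subseteq V$, put $\deg(u,C)=\sum_{v\in C}A_{u,v}$. The same notation is used in a weighted digraph, with arc weights in place of the $A_{u,v}$. The all ones vector is $e$. The pair $(L,b)$ is \textit{controllable} if the vectors $L^kb$, $k\geq0$, span $\real^n$.

\subsection{Almost equitable partitions}
A partition $\pi$ of the vertices of a graph or weighted digraph is an \textit{almost equitable partition} if, for any two distinct cells $C,C'\in\pi$, the number $\deg(u,C')$ is the same for all $u\in C$. This number is written $\deg(C,C')$. The \textit{quotient graph} $G_\pi$ is the weighted digraph on the cells of $\pi$ with these numbers as arc weights. The partition $\{V\}$ is vacuously an AEP of $G$.

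For a partition $\pi$ of $V$, let $E_\pi$ be the matrix that replaces each entry of a vector by the average of the vector over the cell containing that entry:
\[
(E_\pi)_{u,v}=
\begin{cases}
1/|C| & \text{if $u,v$ lie in the same cell $C\in\pi$,}\\
0 & \text{otherwise.}
\end{cases}
\]
This matrix is symmetric, and its non-zero entries determine $\pi$.

\begin{lemma}\label{lem:avg}
Suppose that $(L,b)$ is controllable. If $\pi$ and $\tau$ are AEPs of $G$ with $E_\pi b=E_\tau b$, then $\pi=\tau$.
\end{lemma}
\begin{proof}
If $x$ takes a constant value $x_C$ on each cell $C\in\pi$, then for $u\in C$,
\[
(Lx)_u=\sum_{C'\in\pi\setminus\{C\}}\deg(C,C')(x_C-x_{C'}),
\]
so $Lx$ is also constant on each cell. Hence $LE_\pi=E_\pi LE_\pi$. The right side is symmetric, so $LE_\pi=E_\pi L$. The same holds for $\tau$. Thus, for all $k\geq0$,
\[
(E_\pi-E_\tau)L^kb=L^k(E_\pi-E_\tau)b=0.
\]
The vectors $L^kb$ span $\real^n$, so $E_\pi=E_\tau$ and $\pi=\tau$.
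\end{proof}

\begin{remark}
Taking for $\tau$ the partition into singletons gives the classical obstruction in which $b$ is constant on the cells of $\pi$ \cite{ZCC}. Taking $\tau=\{V\}$ gives the obstruction in which all cells of $\pi$ contain the same proportion of leaders; see \cite{AG17} and, for matrix weights, \cite[Thm.~14]{Pan}.
\end{remark}

\section{Twin Graphs}\label{sec:twins}

Two distinct vertices $u,v$ are \textit{twins} if they have the same neighbors outside $\{u,v\}$. Directly from this definition, \textit{every partition of $V$ into twin pairs and singletons is an AEP}.

\begin{definition}[\cite{A20}]
The graph $G$ is a \textit{twin graph} if $L$ has distinct eigenvalues and $G$ has exactly $t=\lfloor (n-1)/2\rfloor$ twin pairs $C_1,\ldots,C_t$. Its \textit{twin partition} $\ptw$ consists of these pairs and of the remaining vertices as singletons.
\end{definition}

The pairs are disjoint, as this definition presupposes.\footnote{For a twin pair $\{u,v\}$, the difference $x=e_u-e_v$ of standard basis vectors satisfies $Lx=(\deg(u,V)+A_{u,v})x$. When $L$ has distinct eigenvalues, non-parallel eigenvectors are orthogonal, so two twin pairs cannot share a vertex.} We write $R$ for the set of non-twin vertices, labeled so that $R=\{v_{n-1},v_n\}$ for even $n$ and $R=\{v_n\}$ for odd $n$.

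We assume $n\geq3$, so that $R\neq V$. This excludes no case of the theorem below. A graph on two vertices has one twin pair and so is not a twin graph, and a single vertex has no non-trivial partition.

\section{Strongly Uncontrollable Graphs}\label{sec:main}

\begin{definition}[\cite{AG15,A20}]
The graph $G$ is \textit{strongly uncontrollable} if it is connected, $L$ has distinct eigenvalues, and there is no $b\in\{0,1\}^n$ for which $(L,b)$ is controllable.
\end{definition}

The following statement combines the two theorems of \cite[Sec.~IV]{A20}.

\begin{theorem}[Aguilar]\label{thm:main}
Let $G$ be a twin graph on $n$ vertices with twin partition $\ptw$. Suppose that $G_{\ptw}$ has an AEP $\rho$ for which one of the following holds:
\begin{enumerate}
\item[(i)] $n$ is even and $\rho=\{S_1,\ldots,S_m,\{\{v_{n-1}\},\{v_n\}\}\}$;
\item[(ii)] $n$ is odd and $\rho=\{S_1,\ldots,S_m,\{\{v_n\}\}\}$ is non-trivial, that is, $|S_j|\geq2$ for some $j$.
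\end{enumerate}
Then $G$ is strongly uncontrollable.
\end{theorem}

\begin{proof}
The eigenvalues of $L$ are distinct by hypothesis. In particular $G$ is connected, since the characteristic vector of each component lies in $\ker L$.

For $S\in\rho$ let $\overline S\subseteq V$ be the union of the members of $S$, and let $\tau=\{\overline S: S\in\rho\}$. As in \cite[Prop.~1]{AG17}, $\tau$ is an AEP of $G$. Indeed, for distinct $S,S'\in\rho$ and $u\in C\in S$, the number
\[
\deg(u,\overline{S'})=\sum_{C'\in S'}\deg(C,C')
\]
depends only on $S$ and $S'$, because $\rho$ is an AEP of $G_{\ptw}$. One cell of $\tau$ is $R$ and the others are unions of twin pairs. We have $\tau\neq\{V\}$ because $R\neq V$, and $\tau\neq\ptw$ because in both (i) and (ii) some cell of $\rho$ has at least two members.

Suppose that $(L,b)$ is controllable with $b\in\{0,1\}^n$. If $b$ were constant on a twin pair $C_i$, then averaging would leave $b$ unchanged both for the AEP into singletons and for the AEP whose only non-singleton cell is $C_i$. Lemma~\ref{lem:avg} forbids this. So $b$ has average $\frac12$ on every twin pair, and hence on every cell of $\tau$ other than $R$.

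If $b$ is constant on $R$, then
\[
E_\tau b=E_{\ptw}b,
\]
as both sides equal $b$ on $R$ and $\frac12$ elsewhere. Otherwise $R$ consists of two vertices on which $b$ takes the values $0$ and $1$, and then
\[
E_\tau b=\tfrac12e=E_{\{V\}}b.
\]
Either equality contradicts Lemma~\ref{lem:avg}.
\end{proof}

\begin{example}
In the eight-vertex twin graph of \cite[Fig.~2]{A20}, $v_7$ is adjacent to $v_1,\ldots,v_4$, $v_8$ is adjacent to $v_3,\ldots,v_6$, and the only other edge is $v_1v_2$. Condition (i) holds, with
\[
\tau=\{\{v_1,v_2,v_5,v_6\},\{v_3,v_4\},\{v_7,v_8\}\}.
\]
Up to exchanging twins, a binary vector that is non-constant on every twin pair has the form $b=(1,0,1,0,1,0,\alpha,\beta)$. If $\alpha=\beta$, then averaging over $\tau$ or over $\ptw$ gives $(\frac12,\ldots,\frac12,\alpha,\alpha)$. If $\alpha\neq\beta$, then averaging over $\tau$ or over $\{V\}$ gives $\frac12e$.
\end{example}

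\section{Conclusion}

We have proved Aguilar's sufficient condition for strong uncontrollability, for both parities of $n$, by comparing cell averages. The condition provides three different AEPs $\ptw$, $\tau$, and $\{V\}$. A vector that controls the network would have to separate every twin pair and give different averages for all three, and no binary vector does both.

\end{document}
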